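# Minimax Rates for Adaptive Metropolis–Hastings Algorithms on Ridged Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian inverse problem with noise level $\varepsilon$, the posterior may concentrate near a curved manifold of dimension $d$ and codimension $k$. We ask how far a Metropolis–Hastings algorithm can be accelerated by learning this manifold. We assume that it is the compact, connected, regular zero set of a $C^s$ map, and restrict the posterior to a fixed neighbourhood of it. We consider all reversible accept/reject chains whose proposal depends only on $N$ training evaluations of the map and on its derivatives of order less than $p\le s$ at the current state. The cost of computing the proposal is not counted. Up to powers of $\log(1/\varepsilon)$, the largest spectral gap that can be guaranteed over this class of targets is
$$\rho^{k}+\rho^{\max(2/p,\,d/s)}+\rho^{2/p}N^{-2/d},\qquad \rho=\min\{1,\varepsilon N^{s/d}\}.$$
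If the training data are independent posterior draws, $d/s$ is replaced by $d/p$. For $d\ge2$ and $N\le\varepsilon^{-d/s}$, the latter rate also gives the optimal stationary decorrelation time of ensemble samplers. The three terms are attained by independence proposals, by jumps between training points combined with local moves, and by local moves alone.

## 1. Introduction

The theory of optimal scaling, which began with [19], explains how to tune a prescribed family of Markov chain Monte Carlo proposals. Current practice goes well beyond tuning a step size. Proposals are fitted to the past of the chain [12, 21], built from a population of other chains [11, 22], or produced by a trained surrogate or transport map [8, 9, 17]. For such methods, the counterpart of an optimal scaling result is a statement about all proposals that can be learned from a given amount of information.

Ridged densities are a main reason for using these methods. Beskos, Roberts, Thiery and Pillai [6] analysed Random-Walk Metropolis (RWM) on a flat ridge of thickness $\varepsilon$ and codimension $k$. Steps of size $\varepsilon$ give a diffusion limit on the time scale $\varepsilon^{-2}$, and steps of order one give a jump process on the time scale $\varepsilon^{-k}$. A linear preconditioner removes the difficulty on a flat ridge, so the important case is the curved one. For that case, [6] suggested tangential steps of length $\sqrt\varepsilon$, asked what such methods cost, and called for a comparison with locally adaptive algorithms.

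Later work has shown that Hessian-based proposals are robust when the posterior concentrates at a point or along a linear manifold [20]. On curved ridges, standard and position-dependent samplers have been seen to deteriorate numerically, which has led to algorithms that solve nonlinear equations within each iteration [4, 23]. The scaling of ensemble samplers with dimension has been studied for Gaussian targets [7]. We know of no earlier result that determines what a learned proposal can achieve on a curved ridge.

We answer this question in the minimax sense. The ridge has dimension $d$ and smoothness $s$. The proposal may use $N$ training evaluations of the model, and derivatives of order less than $p$ at the current state. All rates below hold up to logarithmic factors and are expressed through
$$\Gamma_q=\rho^{k}+\rho^{\max(2/p,\,d/q)}+\rho^{2/p}N^{-2/d},\qquad \rho=\min\{1,\varepsilon N^{s/d}\}. \tag{1}$$
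Our findings are as follows.

- **i.** If the training points may be chosen freely and adaptively, the minimax spectral gap is $\Gamma_s$. This determines the best division of effort between training and sampling.
- **ii.** If the training points are independent posterior draws, the minimax gap is $\Gamma_p$. For $d\ge2$ and $N\le\varepsilon^{-d/s}$, the best ensemble sampler with $N+1$ walkers decorrelates in $1/\Gamma_p$ sweeps.
- **iii.** A learned independence proposal cannot guarantee more than $\rho^k$, whatever its architecture. In high codimension it is polynomially better to jump between small patches around the training points, and to reach the rest of the ridge by local moves.
- **iv.** For bounded $N$ the rate is $\varepsilon^{\min(k,2/p)}$. Thus the exponent $\min(k,2)$ found in [6] is minimax among all derivative-free proposals on curved ridges. With first derivatives the optimal cost is $\varepsilon^{-1}$, attained by tangential steps of length $\sqrt\varepsilon$.

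The algorithms covered are reversible and make each proposal without evaluating the model anywhere new. They include the following.

- Adaptive Metropolis and its kernel variants [12, 21], and proposals based on flows, transport maps or surrogates [8, 9, 17], with adaptation frozen after $N$ evaluations.
- Langevin proposals and their position-dependent versions [10].
- The stretch, walk and differential evolution moves [11, 22].

Hamiltonian trajectories, projection methods [4, 23] and non-reversible chains are not covered.

The closest earlier results are the minimax analysis of adaptive rejection sampling [2], the query complexity of sampling from smooth Gibbs measures [13], and the rate $N^{-s/d}$ for manifold estimation [1]. These suggest the first term of (1). The other two terms are specific to Markov chains. We borrow the variational formula for a Gaussian conditional variance [14], the norming-set argument for functions with scattered zeros [16], and the use of a drift condition to control tails in a Poincaré inequality [5]. Jumps between stored points go back to darting [3]; see also [15]. The rate at which they become useful is a capacity effect of the kind studied in [18].

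Section 2 defines the targets and the algorithms, and Section 3 states the results. Section 4 proves the upper bounds on the spectral gap. Section 5 constructs a sampler that attains them. Section 6 treats ensembles, and Section 7 lists open questions. Technical estimates are proved in the Appendix.

## 2. Metropolis–Hastings with a Learned Proposal

Fix integers $d,k\ge1$, $s\ge2$ and $1\le p\le s$, and put $n=d+k$. Let $\Phi:\mathbb R^n\to\mathbb R^k$ be the residual of an inverse problem, that is, the forward map minus the data. For a prior $\pi_0$, the target density is
$$\pi_\varepsilon(w)\propto\pi_0(w)\exp\Big\{-\frac{|\Phi(w)|^2}{2\varepsilon^2}\Big\}\,\mathbf 1\{|\Phi(w)|<1\}. \tag{2}$$
The truncation acts at $1/\varepsilon$ standard deviations. It removes remote local modes, which could otherwise determine the spectral gap.

**Assumption 1.** The prior satisfies $L^{-1}\le\pi_0\le L$. The map $\Phi$ belongs to the class $\mathcal F$ of $C^s$ maps such that:

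1. $|\partial^\alpha\Phi|\le L$ on $\mathbb R^n$ for $1\le|\alpha|\le s$;
2. the set $\{|\Phi|\le1\}$ lies in $B(0,L)$, and $D\Phi\,D\Phi^\top\succeq L^{-2}I_k$ on it;
3. the ridge $\mathcal M=\Phi^{-1}(0)$ is nonempty and connected.

The constant $L$ is fixed and larger than a threshold depending on $d,k,s$.

A sampler knows $\varepsilon$, $N$, $\pi_0$ and $\mathcal F$, but not $\Phi$. It first goes through one of two training phases, either of which may be randomised.

- *Active training.* It makes at most $N$ successive queries. Each query is either a point chosen from the previous answers or a fresh draw from $\pi_\varepsilon$. The answer consists of the point and the derivatives of $\Phi$ there of orders $0,\dots,s$.
- *Passive training.* It receives $N$ independent draws from $\pi_\varepsilon$, with the derivatives of $\Phi$ of orders $0,\dots,p-1$ at each.

A *sampler of order $p$* then runs a Markov chain $P$. At the state $w$ it draws a proposal $w'$, whose law is an arbitrary measurable function of the training record, of $w$, and of $(\partial^\alpha\Phi(w))_{|\alpha|<p}$. It then moves to $w'$ or stays at $w$. The acceptance rule may depend on all of $\Phi$, and is required only to make $P$ reversible for $\pi_\varepsilon$. Thus $p=1$ covers derivative-free proposals, and $p=2$ covers proposals using gradients or Jacobians.

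Given the training record, let $(W,W^+)$ be two consecutive states of the stationary chain, and put
$$\mathcal E(f)=\tfrac12\,\mathbb E\big[(f(W^+)-f(W))^2\big],\qquad \operatorname{Gap}(P)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_{\pi_\varepsilon}f}.$$

### 2.1. Notation

We write $\Lambda=\log(1/\varepsilon)$. Positive constants $c,C$ depend only on $d,k,s,L$, and $\asymp$ denotes equality up to such constants. Throughout, $\varepsilon$ is smaller than a constant of this kind, which does not depend on $N$. A dyadic number is an integer power of two.

We use three elementary facts, which hold uniformly over $\Phi\in\mathcal F$.

**(G1)** If $|\Phi(w)|\le1$, then $\operatorname{dist}(w,\mathcal M)\le L|\Phi(w)|$. Indeed, let $D\Phi^+$ be the pseudo-inverse. Along the flow $\dot w=-D\Phi^+\Phi$ the residual decays as $e^{-t}$, and the speed is at most $L|\Phi|$.

**(G2)** For $z\in\mathcal M$, let $P_z$ be the orthogonal projection onto $\ker D\Phi(z)\cong\mathbb R^d$. By the inverse function theorem, $w\mapsto(P_z(w-z),\Phi(w))$ has a local inverse $\Theta_z$ on $[-c,c]^n$. Its derivatives up to order $s$ are bounded, its Jacobian is $\asymp1$, and its image contains a ball of fixed radius about $z$.

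**(G3)** For all $w$ and all $r,\eta>0$, the set $\{|\Phi|\le\eta\}\cap B(w,r)\cap B(0,L)$ has volume at most $Cr^d\eta^k$. For small $\eta$ this follows from (G1) and (G2). Otherwise it is trivial.

In particular, the normalising constant in (2) is $\asymp\varepsilon^k$, and
$$\pi_\varepsilon(|\Phi|>\Lambda\varepsilon)\le e^{-c\Lambda^2}. \tag{3}$$

## 3. Minimax Spectral Gaps

Expectations of $\operatorname{Gap}(P)$ are taken over the training phase.

**Theorem 1 (active training).** *Let Assumption 1 hold. For all sufficiently small $\varepsilon$ and all $N\ge1$:*

*(a) With $\pi_0\equiv1$, for every actively trained sampler of order $p$ there is $\Phi\in\mathcal F$ such that $\mathbb E\operatorname{Gap}(P)\le\Lambda^C\,\Gamma_s$.*

*(b) There is an actively trained sampler of order $p$ such that $\operatorname{Gap}(P)\ge\Lambda^{-C}\Gamma_s$ for all $\Phi$ and $\pi_0$. Its training is deterministic and uses only values of $\Phi$.*

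**Theorem 2 (passive training).** *Under the same conditions:*

*(a) With $\pi_0\equiv1$, for every passively trained sampler of order $p$ there is $\Phi\in\mathcal F$ such that $\mathbb E\operatorname{Gap}(P)\le\Lambda^C\,\Gamma_p$.*

*(b) There is a passively trained sampler of order $p$ such that, for all $\Phi$ and $\pi_0$, $\operatorname{Gap}(P)\ge\Lambda^{-C}\Gamma_p$ with probability at least $1-e^{-c\Lambda^2}$. For $p=1$, its proposal uses only the positions of the draws and of the current state.*

**Remark 1.** The terms of (1) can be read as follows. The training points have spacing $h=N^{-1/d}$ and locate the ridge to within $h^s$. So $\rho$ is the thickness of the ridge divided by the estimation error.

- A proposal spread over the estimated ridge hits the true one with probability $\rho^k$.
- The error vanishes to order $p$ at the current state. This permits local steps of length $h\rho^{1/p}$, whose square is the third term.
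- The error vanishes to order $q$ at a training site, where $q=p$ for posterior draws and $q=s$ for chosen clusters of evaluations. The ridge is then known to within $\varepsilon$ on patches of radius $h\rho^{1/q}$, and jumps between patches succeed. The patches have total mass $\rho^{d/q}$, and reaching one takes at least $\rho^{-2/p}$ local steps. The smaller of these two rates is the second term.

**Remark 2.** It is essential that proposals are made without new evaluations. On the ridges used in Section 4, one extra evaluation per iteration would allow exact sampling. The theorems therefore also measure how much training is needed to replace probing of the model.

### 3.1. Consequences for Algorithm Design

Put $\kappa=\min\{k,\max(2/p,d/q)\}$, so that $\Gamma_q\asymp\rho^\kappa+\rho^{2/p}N^{-2/d}$. If $\kappa\le2/p$, the term produced by long jumps dominates for every $N$. If $b=\kappa-2/p>0$, the local term dominates up to
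$$N_*=\varepsilon^{-bd/(bs+2)},$$
and long jumps take over beyond it.

For derivative-free passive training, $\kappa=\min\{k,\max(2,d)\}$. The local regime then exists only if both $k\ge3$ and $d\ge3$. The critical codimension two of [6] is thus joined by a critical dimension two.

**Corollary 1.** *In Theorems 1(a) and 2(a), if the proposal does not depend on the current state, then $\Gamma_s$ and $\Gamma_p$ may be replaced by $\rho^k$.*

For example, take $d=3$, $k=5$, $s=2$, $p=1$ and $N=\varepsilon^{-1}$. Up to logarithms, the minimax relaxation times are as follows.

| Proposal | Relaxation time |
|---|---|
| No training | $\varepsilon^{-2}$ |
| Learned independence proposal | at least $\varepsilon^{-5/3}$ |
| Passive training | $\varepsilon^{-1}$ |
| Active training | $\varepsilon^{-2/3}$ |

We can also charge for training. Let $G(N)$ be the supremum, over actively trained samplers of order $p$, of $\inf_{\Phi\in\mathcal F}\mathbb E\operatorname{Gap}(P)$, with $\pi_0\equiv1$.

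**Corollary 2.** *Take $q=s$ in the definition of $\kappa$. The total cost $\min_N\{N+1/G(N)\}$ is within a factor $\Lambda^C$ of $\varepsilon^{-\beta}$, where*
$$\beta=\min\Big\{\frac{\kappa d}{d+\kappa s},\ \frac{2d}{pd+2(s-p)}\Big\}.$$

*Proof.* The rate $\Gamma_s$ is nondecreasing in $N\le\varepsilon^{-d/s}$. Hence $\min_N\{N+1/\Gamma_s\}$ is comparable to the solution of $N\Gamma_s=1$. Solve this equation for each of the two terms of $\Gamma_s$, keep the smaller solution, and apply Theorem 1. ∎

As $s/d\to0$, the exponent $\beta$ tends to its untrained value $\min(k,2/p)$.

### 3.2. Ensemble Samplers

An *ensemble sampler of order $p$* has $N+1$ walkers. At each step it selects one uniformly and updates it with a passively trained sampler of order $p$, using the other $N$ walkers as training data. Its kernel $\mathbf P$ is reversible for $\pi_\varepsilon^{\otimes(N+1)}$. Its stationary decorrelation time, in sweeps, is
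$$T=\frac1{N+1}\inf\big\{j:\operatorname{Var}(\mathbf P^jF)\le\tfrac14\text{ for all }F\text{ with }|F|\le1\big\}.$$

**Theorem 3.** *Let Assumption 1 hold, with $d\ge2$, $\varepsilon$ sufficiently small and $1\le N\le\varepsilon^{-d/s}$.*

*(a) With $\pi_0\equiv1$, for every ensemble sampler of order $p$ there is $\Phi\in\mathcal F$ such that $T\ge\Lambda^{-C}/\Gamma_p$ and $(N+1)\operatorname{Gap}(\mathbf P)\le\Lambda^C\Gamma_p$.*

*(b) There is an ensemble sampler of order $p$ such that $T\le\Lambda^C/\Gamma_p$ for all $\Phi$ and $\pi_0$.*

## 4. Proof of the Upper Bounds

This section proves Theorems 1(a) and 2(a) and Corollary 1. Set $q=s$ in the active case and $q=p$ in the passive case.

We draw the ridge at random. A proposal is useful only if it lands close to the ridge, whose position at the proposed point is still uncertain. The sampler might try to avoid this uncertainty by always aiming at training points. Reversibility prevents this: every move is as frequent as its reverse, so we may count it in its harder direction.

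### 4.1. A Random Ridge

Embed $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ as a smooth hypersurface of $\mathbb R^{d+1}$. In normal coordinates $(x,t)$, write the volume element as $J(x,t)\,dx\,dt$, and put $y_1=\int_0^tJ(x,t')\,dt'$. The hypersurface separates $\mathbb R^{d+1}$. We can therefore modify $y_1$ away from it to get a smooth function on $\mathbb R^{d+1}$ that has no other zeros and is constant outside a compact set.

Let $\Phi_0$ be a large constant multiple of $(y_1,w_{d+2},\dots,w_n)$. Then $U=\{|\Phi_0|\le3\}$ is compact. The coordinates $(x,y)$, with $y=\Phi_0(w)$, identify $U$ with $\mathbb T^d\times\overline B(0,3)$ and have constant Jacobian.

Let $\zeta:\mathbb R^k\to[0,1]$ be smooth, equal to one on $\overline B(0,2)$, and compactly supported in $B(0,3)$. For $\psi\in C^s(\mathbb T^d,\mathbb R^k)$, define
$$\Phi_\psi=y-\zeta(y)\psi(x)\quad\text{on }U,\qquad \Phi_\psi=\Phi_0\quad\text{off }U.$$
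Let $\Psi$ be the set of $\psi$ with $|\partial^\alpha\psi|\le1$ for $|\alpha|\le s$. For $\psi\in\Psi$, the set $\{|\Phi_\psi|\le1\}$ lies in $\{|y|\le2\}$, where $\Phi_\psi=y-\psi(x)$. Hence $\Phi_\psi\in\mathcal F$ once $L$ is large enough. A draw from $\pi_\varepsilon$ has coordinates
$$(x,\ \psi(x)+\varepsilon u), \tag{4}$$
where $x$ is uniform on $\mathbb T^d$ and $u$ is an independent standard Gaussian vector conditioned on $|u|<1/\varepsilon$.

The next result is proved in Section A.1.

**Proposition 1.** *There are a constant $c_1\in(0,1)$ and a centred Gaussian field $\psi:\mathbb T^d\to\mathbb R^k$, with i.i.d. components and $C^s$ paths, with the following properties.*

*(a) $\mathbb P(\psi\in\Psi)\ge1/2$.*

*(b) Let $h\in[\varepsilon,1/4]$ be dyadic, let $x'\in\mathbb T^d$, and let $Z\subset\mathbb T^d$ be finite. Condition on the derivatives of $\psi$ of order less than $p$ on $Z$, and on derivatives of order at most $s$ at finitely many points at distance at least $h$ from $x'$. Then each component of $\psi(x')$ has conditional standard deviation at least*
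$$c\,\Lambda^{-2}h^s\prod_{z\in Z}\theta\big(|z-x'|/h\big)^p,\qquad \theta(t)=\begin{cases}c_1t,&t<1,\\1,&t\ge1.\end{cases}$$

Run the training phase on $\Phi_\psi$ for this random $\psi$. Then draw the current state $W$ by (4), and draw a proposal $W'$. If (4) falls outside $U$, which requires $\psi\notin\Psi$, give the algorithm a fixed point outside $U$ instead.

Let $x$ and $x'$ be the torus coordinates of $W$ and $W'$, and put $r=|x-x'|$. Define
$$\mathrm{Hit}=\{W'\in U,\ |y'-\psi(x')|\le\Lambda\varepsilon\}.$$
Proposals outside $U$ contribute nothing below.

Let $\mathcal G$ be generated by all the randomness other than $\psi$, together with the derivatives of $\psi$, of the permitted orders, at the torus coordinates $x_i$ of the training points and at $x$. Then $W'$ is $\mathcal G$-measurable. Each of these locations is determined by the independent randomness and the earlier answers. By induction over the queries, $\psi$ is therefore Gaussian given $\mathcal G$, with the same covariance as if the locations had been fixed in advance.

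### 4.2. The Probability of Hitting the Ridge

Let $h_0$ be the largest dyadic number with $Nh_0^d\le1/\Lambda$, and put
$$\rho_0=\Lambda^3\varepsilon/h_0^s.$$
If $\rho_0\ge1$, then $\rho\ge\Lambda^{-C}$ and the claims are trivial. We therefore assume $\rho_0<1$. Then $\varepsilon\le\rho_0\le\Lambda^C\rho$ and $\varepsilon\le h_0\le1/4$.

Let $\delta(x)=\min_i|x-x_i|$. We define a scale $h(x)$, a number $a(x)\in(0,1]$, and a total preorder $\preceq$. The relation $x\preceq x'$ expresses that the ridge is less well known at $x'$ than at $x$.

- *Active case.* Let $h(x)$ be the largest dyadic number not exceeding $\min\{\delta(x),h_0\}$. Put $a(x)=\min\{1,\rho_0(h_0/h(x))^s\}$. Write $x\preceq x'$ if $\delta(x)\le\delta(x')$.
- *Passive case.* Put $h(x)=h_0$, $\tau(x)=\prod_i\theta(|x-x_i|/h_0)$ and $a(x)=\min\{1,\rho_0\tau(x)^{-p}\}$. Write $x\preceq x'$ if $\tau(x)\le\tau(x')$.

**Proposition 2.** *On the event $\{x\preceq x'\}$,*
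$$\mathbb P(\mathrm{Hit}\mid\mathcal G)\le C\min\Big\{1,\ a(x)^k\max\{1,h(x)/r\}^{pk}\Big\}. \tag{5}$$
*Moreover, for $\gamma\in\{k,2/p\}$,*
$$\mathbb E\,a(x)^\gamma\le C\Lambda\,\rho_0^{\min(\gamma,\,d/q)}. \tag{6}$$

*Proof.* A Gaussian vector with covariance $v^2I_k$ falls in a given ball of radius $\Lambda\varepsilon$ with probability at most $C(\Lambda\varepsilon/v)^k$. For (5) we may assume $a(x)<1$, which implies $h(x)\ge\varepsilon$. Apply Proposition 1(b) at scale $h(x)$.

In the active case, all training points are at distance at least $\delta(x')\ge h(x)$ from $x'$, and we take $Z=\{x\}$. In the passive case, we take $Z=\{x,x_1,\dots,x_N\}$ and use $\tau(x')\ge\tau(x)$. Both choices give (5).

We next show that
$$\mathbb P(a(x)\ge\lambda)\le C(\rho_0/\lambda)^{d/q},\qquad \rho_0<\lambda\le1. \tag{7}$$
In the active case, $a(x)\ge\lambda$ forces $\delta(x)<2h_0(\rho_0/\lambda)^{1/s}$. The point $x$ is uniform and independent of the training, and $Nh_0^d\le1$. A union bound gives (7).

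In the passive case, put $b=d-1/\Lambda$. The $x_i$ are independent and uniform, so
$$\mathbb E\,\tau(x)^{-b}\le\Big(1+\frac{Ch_0^d}{d-b}\Big)^N\le\exp(CN h_0^d\Lambda)\le C.$$
Markov's inequality bounds the left side of (7) by $C(\rho_0/\lambda)^{b/p}$. Since $\rho_0/\lambda\ge\varepsilon$, replacing $b$ by $d$ costs at most a factor $e$. This proves (7).

Integrating (7) against $\gamma\lambda^{\gamma-1}d\lambda$ over $(\rho_0,1]$, and adding $\rho_0^\gamma$, gives (6). ∎

### 4.3. Two Test Functions

Fix $\psi\in\Psi$ and the training record. Let $f$ be a function of the torus coordinate with $|f|\le1$. The pair $(W,W^+)$ is exchangeable. Hence, for any total preorder $\preceq$, the Dirichlet form $\mathcal E(f)$ is at most the expected squared increment over moves that go upwards in $\preceq$.

The state $W^+$ has law $\pi_\varepsilon$, and it equals $W'$ whenever the chain moves. By (3),
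$$\mathcal E(f)\le4e^{-c\Lambda^2}+\mathbb E\big[(f(x')-f(x))^2\,\mathbf 1\{x\preceq x'\}\,\mathbf 1_{\mathrm{Hit}}\ \big|\ \psi,\text{ training}\big]. \tag{8}$$
The first term is smaller than $\rho^k$ and will be omitted. The second is nonnegative and defined for every $\psi$, so we may integrate it over the whole Gaussian law.

We also need the inequality
$$t^2\min\{1,a^kt^{-pk}\}\le a^{\min(k,2/p)},\qquad a,t\in(0,1]. \tag{9}$$
It follows from $\min\{1,v\}\le v^{\min(1,2/(pk))}$.

*The case $d/q\ge2/p$.* Take $\phi(x)=\sin(2\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate. Its variance is $1/2$, and its squared increment is at most $Cr^2$. On $\{x\preceq x'\}$, use (5) when $r\ge h(x)$, and (5) with (9) when $r<h(x)$. This gives
$$r^2\,\mathbb P(\mathrm{Hit}\mid\mathcal G)\le C\big(a(x)^k+h_0^2\,a(x)^{2/p}\big).$$
By (6) and (8),
$$\mathbb E\big[\mathbf 1_{\psi\in\Psi}\,\mathcal E(\phi)\big]\le C\Lambda\big(\rho_0^{\min(k,d/q)}+h_0^2\rho_0^{2/p}\big)\le\Lambda^C\Gamma_q. \tag{10}$$

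*The case $d/q<2/p$.* Take
$$f(x)=\phi(x)\min\{1,(\delta(x)/h_0-1)_+\}.$$
This differs from $\phi$ on a set of measure at most $CNh_0^d\le C/\Lambda$, so its variance is at least $1/4$. With $t=\min\{1,r/h_0\}$, its squared increment is at most $Ct^2$.

Apply (8) with the preorder given by $\delta$, for either kind of training. A nonzero contribution requires $\delta(x')>h_0$. Proposition 1(b), at scale $h_0$ with $Z=\{x\}$, then gives
$$\mathbb P(\mathrm{Hit}\mid\mathcal G)\le C\min\{1,\rho_0^kt^{-pk}\}.$$
By (9),
$$\mathbb E\big[\mathbf 1_{\psi\in\Psi}\,\mathcal E(f)\big]\le C\rho_0^{\min(k,2/p)}\le\Lambda^C\Gamma_q.$$

In both cases $\mathbb E[\mathbf 1_{\psi\in\Psi}\operatorname{Gap}(P)]\le\Lambda^C\Gamma_q$. Since $\mathbb P(\psi\in\Psi)\ge1/2$, some $\psi\in\Psi$ satisfies the required bound. This proves Theorems 1(a) and 2(a).

For Corollary 1, use the second test function in all cases. The proposal does not depend on $W$, so we need not condition on the derivatives at $x$. Proposition 1(b) with $Z=\emptyset$ bounds the probability of $\mathrm{Hit}\cap\{\delta(x')>h_0\}$ by $C\rho_0^k$. ∎

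## 5. An Optimal Sampler

This section proves Theorems 1(b) and 2(b). Again $q=s$ in the active case and $q=p$ in the passive case. By discarding part of the budget, we may assume $N\le\varepsilon^{-d/s}$. Until the last paragraph we also assume $N\ge\Lambda^{4d}$, and put
$$H=\Lambda^2N^{-1/d},\qquad \rho_1=\varepsilon/H^s,\qquad t_0=H\rho_1^{1/q}.$$
Then $H\le\Lambda^{-2}$ and $\rho_1=\Lambda^{-2s}\rho$. In particular, $\Lambda\varepsilon\le H^s$.

### 5.1. Training

Training produces *sites* $w_1,\dots,w_m$ with three properties:

- **(S1)** $|\Phi(w_i)|\le\Lambda\varepsilon$;
- **(S2)** the sites are $H/2$-separated, and every point of $\mathcal M$ is within $H$ of a site;
- **(S3)** the derivatives of $\Phi$ of orders $1,\dots,q-1$ at each site are recorded with error at most $\varepsilon$.

*Passive case.* Take a maximal $H/2$-separated subset of the draws. By (3), all draws satisfy (S1) with probability at least $1-Ne^{-c\Lambda^2}$. Fix an $H/4$-net of $\mathcal M$ with at most $CH^{-d}$ points. By (G2), the ball of radius $H/4$ about a net point has mass at least $cH^d$. It contains no draw with probability at most $\exp(-cNH^d)\le e^{-c\Lambda^2}$. So (S1)–(S3) hold with probability at least $1-e^{-c\Lambda^2}$.

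*Active case.* Start from the unit lattice cubes that meet $B(0,L)$. At level $j$, keep and subdivide a cube of side $2^{-j}$ if $|\Phi|\le C_12^{-j}$ at its centre. For large $C_1$, every cube meeting $\mathcal M$ is kept. By (G3), at most $C2^{jd}$ cubes are kept at level $j$. Stop when the side is a small constant multiple of $H$.

Next we move each remaining centre onto the ridge. If $|\Phi(w)|\le\eta\le1$, then $B(w,L\eta)$ has a zero in its closure by (G1). A grid of at most $C$ points in this ball therefore contains a point with $|\Phi|\le\eta/2$. After $C\Lambda$ such steps we reach $|\Phi|\le\varepsilon$, having moved by at most $2L\eta$. The resulting points are $H/2$-dense in $\mathcal M$. Take a maximal $H/2$-separated subset.

Finite differences with spacing $c\varepsilon$ then give (S3), at $C$ evaluations per site. The total number of evaluations is at most $C\Lambda H^{-d}\le N$.

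### 5.2. The Moves

Say that $\widehat\Phi\in\mathcal F$ *fits* a point $w$ to order $q$ if $|\widehat\Phi(w)|<2\Lambda\varepsilon$ and its derivatives of orders $1,\dots,q-1$ at $w$ differ from the recorded ones by less than $2\varepsilon$. For $q=1$ this involves only the position $w$.

Fix a sequence in $\mathcal F$ that is dense for the $C^s$ norm on $\overline B(0,L)$. Let $\widehat\Phi$ be its first element that fits all sites to order $q$. Let $\widehat\Phi_w$ be its first element that also fits the current state $w$ to order $p$. The true map satisfies these strict inequalities. So both elements exist if (S1)–(S3) hold and $|\Phi(w)|\le\Lambda\varepsilon$.

The sampler stays put with probability $1/2$. Otherwise it chooses uniformly among the following four proposals, and applies the Metropolis–Hastings correction for the chosen one.

0. *Random walk.* Propose uniformly in $B(w,\varepsilon)$.
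1. *Independence move.* Propose uniformly in $B(0,L)\cap\{|\widehat\Phi|\le\Lambda H^s\}$.
2. *Jump to a site.* Propose from the equal mixture, over $i$, of the uniform laws on $B(w_i,2t_0)\cap\{|\widehat\Phi|\le\Lambda^2\varepsilon\}$.
3. *Local move.* Choose a dyadic $r\in[\varepsilon,1]$ uniformly, and propose uniformly in $B(w,r)\cap\{|\widehat\Phi_w|\le\Lambda^2\varepsilon\}$. The correction is applied with $r$ held fixed.

A move that is undefined does nothing. The result is a sampler of order $p$.

### 5.3. Three Estimates

Assume (S1)–(S3). The next three propositions are proved in the Appendix. The first reduces the problem to the core of the ridge.

**Proposition 3.** *There is a constant $R\ge1$ such that, with $K=\{|\Phi|\le R\varepsilon\}$, every $f\in L^2(\pi_\varepsilon)$ satisfies*
$$\int f^2\,d\pi_\varepsilon\le C\,\mathcal E(f)+2\int_Kf^2\,d\pi_\varepsilon.$$

Let $\nu$ be $\varepsilon^{-k}$ times Lebesgue measure on $K$. Then $\pi_\varepsilon\asymp\nu$ on $K$. By (G2) and (G3), $\nu(B(z,t))\asymp t^d$ for $z\in\mathcal M$ and $\varepsilon\le t\le1$. For a set $A$, define
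$$V(A)=\inf_{b\in\mathbb R}\int_A(f-b)^2\,d\nu,$$
$$D_r(A)=r^{-d}\iint_{A\times A}\mathbf 1\{|w-w'|\le r\}\,(f(w)-f(w'))^2\,d\nu\,d\nu.$$
Applying Proposition 3 to $f-b$ gives
$$\operatorname{Var}_{\pi_\varepsilon}f\le C\,\mathcal E(f)+C\,V(K). \tag{11}$$

**Proposition 4.** *There is $C_0\ge2$ such that, for $z\in\mathcal M$ and $C_0\varepsilon\le r\le t\le c$,*
$$V(B(z,t))\le C(t/r)^2D_r(B(z,C_0t)),\qquad V(K)\le Cr^{-2}D_r(K).$$

Let $z_i\in\mathcal M$ be a nearest point to $w_i$, so that $|z_i-w_i|\le L\Lambda\varepsilon$. For $t_0\le t\le6H$, put
$$r(t)=t\,(t_0/t)^{q/p},\qquad\text{so that}\qquad H^{s-q}\,t^{q-p}\,r(t)^p=\varepsilon. \tag{12}$$
This is the step length available within distance $t$ of a site. It is nonincreasing in $t$, and
$$t_0\ge r(t)\ge c(\varepsilon H^{p-s})^{1/p}\ge c\Lambda^2\varepsilon.$$

**Proposition 5.** *(a) $|\widehat\Phi|\le CH^s$ on $K$.*

*(b) $|\widehat\Phi|\le C\Lambda\varepsilon$ on $K\cap B(z_i,t_0)$.*

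*(c) If $t_0\le t\le6H$, $w,w'\in K\cap B(z_i,C_0t)$ and $|w-w'|\le r(t)$, then $|\widehat\Phi_w(w')|\le C\Lambda\varepsilon$.*

### 5.4. Proof of Theorems 1(b) and 2(b)

A Metropolis–Hastings move with proposal density $Q$ has Dirichlet form
$$\frac12\iint\min\{\pi_\varepsilon(w)Q(w,w'),\ \pi_\varepsilon(w')Q(w',w)\}\,(f(w)-f(w'))^2\,dw\,dw'.$$
The fitted maps belong to $\mathcal F$, so (G3) bounds the volume of every proposal set. We bound $V(K)$ in three ways.

*Independence moves.* By Proposition 5(a), the proposal density of move 1 is at least $c(\Lambda H^s)^{-k}$ on $K$. Hence
$$V(K)\le C\Lambda^k\rho_1^{-k}\,\mathcal E(f). \tag{13}$$

*Local moves.* Put $t_j=2^jt_0$ for $0\le j\le J$, where $3H\le t_J<6H$. Then $J\le C\Lambda$. Let $r_j$ be the dyadic number in $(r(t_j)/2,r(t_j)]$.

Consider move 3 with radius $r_j$, and two points of $K\cap B(z_i,C_0t_j)$ at distance less than $r_j$. By Proposition 5(c), the proposal density between them is at least $cr_j^{-d}(\Lambda^2\varepsilon)^{-k}$ in both directions. This radius is chosen with probability at least $c/\Lambda$. By (S2), the balls $B(z_i,C_0t_j)$ have bounded overlap. Therefore
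$$\sum_iD_{r_j}(B(z_i,C_0t_j))\le C\Lambda^{2k+1}\mathcal E(f). \tag{14}$$

The balls $B(z_i,t_J)$ cover $K$, so for $j=J$ the left side of (14) is at least $D_{r_J}(K)$. Since $r_J\asymp H\rho_1^{1/p}$, Proposition 4 gives
$$V(K)\le C\Lambda^{2k+1}H^{-2}\rho_1^{-2/p}\,\mathcal E(f). \tag{15}$$

*Local moves with jumps.* Let $f_{i,j}$ be the $\nu$-average of $f$ over $B(z_i,t_j)$, and put $V_{i,j}=V(B(z_i,t_j))$. By Proposition 4 and (14),
$$\sum_iV_{i,j}\le C\Lambda^{2k+1}(t_j/t_0)^{2q/p}\,\mathcal E(f). \tag{16}$$
By Jensen's inequality,
$$(f_{i,j}-f_{i,j-1})^2\le Ct_j^{-d}\,V_{i,j}. \tag{17}$$

By Proposition 5(b), the proposal density of move 2 is at least $cm^{-1}t_0^{-d}(\Lambda^2\varepsilon)^{-k}$ on every patch $K\cap B(z_i,t_0)$. The patches have bounded overlap and $\nu$-measure $\asymp t_0^d$. Jensen's inequality gives
$$\mathcal E(f)\ge c\Lambda^{-2k}\,m^{-1}t_0^{d}\sum_{i,i'}(f_{i,0}-f_{i',0})^2.$$
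With $\bar f=m^{-1}\sum_if_{i,0}$, this reads
$$\sum_i(f_{i,0}-\bar f)^2\le C\Lambda^{2k}\,t_0^{-d}\,\mathcal E(f). \tag{18}$$

We now pass from each patch to the surrounding cell through the radii $t_j$. Using the covering of $K$ and the Cauchy–Schwarz inequality,
$$V(K)\le\sum_iV_{i,J}+CH^d(J+1)\sum_i\Big[(f_{i,0}-\bar f)^2+\sum_{j=1}^J(f_{i,j}-f_{i,j-1})^2\Big].$$
By (16)–(18), this is at most
$$C\Lambda^{2k+3}\max_{0\le j\le J}\big\{(H/t_j)^d\,(t_j/t_0)^{2q/p}\big\}\,\mathcal E(f).$$
The expression in braces is a power of $t_j$, so its maximum is attained at $j=0$ or $j=J$. Since $H/t_0=\rho_1^{-1/q}$,
$$V(K)\le C\Lambda^{2k+3}\rho_1^{-\max(d/q,\,2/p)}\,\mathcal E(f). \tag{19}$$
Inserting the best of (13), (15) and (19) into (11) gives $\operatorname{Gap}(P)\ge\Lambda^{-C}\Gamma_q$.

*Small budgets.* If $N<\Lambda^{4d}$, then $\Gamma_q\le\Lambda^C\varepsilon^{\min(k,2/p)}$. Use no sites, omit move 2, and let move 1 propose uniformly in $B(0,L)$. That move gives $V(K)\le C\varepsilon^{-k}\mathcal E(f)$.

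Take a dyadic $r\in[C_0\varepsilon^{1/p},2C_0\varepsilon^{1/p})$. For $w,w'\in K$ within distance $r$, Taylor's formula for $\widehat\Phi_w-\Phi$ at $w$ gives
$$|\widehat\Phi_w(w')|\le C(\Lambda\varepsilon+r^p)\le\Lambda^2\varepsilon.$$
As in (15), $V(K)\le\Lambda^C\varepsilon^{-2/p}\mathcal E(f)$. Together with (11), these two bounds complete the proof. ∎

## 6. Proof of Theorem 3

*Part (a).* Let $F$ be the function $\phi$ of Section 4.3, evaluated at the first walker. Then $|F|\le1$ and $\operatorname{Var}F=1/2$. It changes only when that walker is selected. At stationarity, the other walkers form a passive training set.

Since $d\ge2$, we have $d/p\ge2/p$, so (10) applies. (When $\rho_0\ge1$ its conclusion is trivial.) Hence there is $\psi\in\Psi$ for which the Dirichlet form of $\mathbf P$ satisfies
$$\mathcal E_{\mathbf P}(F)\le\Lambda^C\Gamma_p/(N+1).$$
This gives the bound on the spectral gap. Since $1-\lambda^{2j}\le2j(1-\lambda)$ on $[-1,1]$, the spectral theorem also gives
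$$\operatorname{Var}(\mathbf P^jF)\ge\tfrac12-2j\,\mathcal E_{\mathbf P}(F).$$
The bound on $T$ follows.

*Part (b).* Update each walker with the passive sampler of Section 5, and put $g=\Lambda^{-C}\Gamma_p$. Let $\operatorname{Var}_i$ denote the variance over walker $i$ given the others. For $|F|\le1$, the Efron–Stein inequality and Theorem 2(b) give
$$\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}_iF\le\frac{N+1}{g}\,\mathcal E_{\mathbf P}(F)+(N+1)e^{-c\Lambda^2}.$$
The last term is at most $1/8$, because $N\le\varepsilon^{-d/s}$.

The chain is lazy, so $\operatorname{Var}(\mathbf PF)\le\operatorname{Var}F-\mathcal E_{\mathbf P}(F)$. Also $|\mathbf P^jF|\le1$ for all $j$. Iterating,
$$\operatorname{Var}(\mathbf P^jF)\le\frac18+\Big(1-\frac g{N+1}\Big)^j.$$
Thus $T\le C/g$. ∎

## 7. Conclusions/Future work

On a curved ridge, the value of learning is governed by the ratio $\rho$ of the thickness of the ridge to the error with which it can be estimated. Within the class studied here, a relaxation time that is polylogarithmic in $1/\varepsilon$ requires about $\varepsilon^{-d/s}$ training evaluations, for every order $p\le s$. Below this threshold, and in high codimension, estimating the target and proposing from the estimate is not the best use of the training data.

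Several questions remain open.

- We count model evaluations only. The fitted maps of Section 5 are found by an exhaustive search. An efficient version, presumably based on local polynomial fits, remains to be analysed.
- The logarithmic factors and the dependence of the constants on $d$ and $k$ have not been optimised.
- Theorem 3 excludes $d=1$. There our test function depends on the training points, and walkers that move may do better than frozen ones. The theorem also does not describe the transient phase of an ensemble.
- The upper bounds use reversibility. The minimax rates for non-reversible chains with learned proposals may be different.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Put $\sigma=s+2d$. For dyadic $h\in[\varepsilon,1/4]$, let $G_h$ be independent centred Gaussian fields, each with $k$ independent components of covariance
$$\sum_{\xi\in\mathbb Z^d}h^d(1+|h\xi|^2)^{-\sigma}\cos(2\pi\xi\cdot(x-x')).$$
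Set $\psi=\Lambda^{-2}\sum_hh^sG_h$. The sum has at most $2\Lambda$ terms.

*(a)* For $|\alpha|\le s+d$, the variance of $h^{|\alpha|}\partial^\alpha G_h(x)$ is at most $C$. On a cube $A$ of side $h$, the Sobolev inequality gives
$$\sup_A|f|\le C\sum_{|\alpha|\le d}h^{|\alpha|-d}\int_A|\partial^\alpha f|.$$
So $G_h$ has $C^s$ paths. For $|\alpha|\le s$, the random variable $\sup_Ah^{|\alpha|}|\partial^\alpha G_h|$ has $L^\Lambda$ norm at most $C\sqrt\Lambda$.

The torus consists of $h^{-d}\le e^{d\Lambda}$ such cubes. Hence $\mathbb E\sup h^{|\alpha|}|\partial^\alpha G_h|\le C\sqrt\Lambda$. It follows that $\mathbb E\|\psi\|_{C^s}\le C\Lambda^{-1/2}$, and Markov's inequality gives (a).

*(b)* Consider one component, with Cameron–Martin norm $\|\cdot\|$. Its covariance dominates that of $\Lambda^{-2}h^sG_h$. Therefore
$$\|f\|^2\le C\Lambda^4h^{-2s-d}\sum_{|\alpha|\le\sigma}h^{2|\alpha|}\|\partial^\alpha f\|_{L^2}^2. \tag{20}$$

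The conditional standard deviation of $\psi(x')$, given linear functionals $\ell_1(\psi),\ell_2(\psi),\dots$, is the least dual norm of $f\mapsto f(x')-\sum_i b_i\ell_i(f)$ over the coefficients $b_i$. It is thus at least $|f(x')|/\|f\|$ for every $f$ annihilated by all the $\ell_i$. We construct such an $f$.

We may assume $x'\notin Z$. Let $Z'$ be the set of points of $Z$ at distance less than $h$ from $x'$, and let $M=|Z'|$. For $z\in Z'$, let $e_z$ be the unit vector from $z$ to $x'$. Let $\chi$ be smooth and compactly supported in the open unit ball, with $\chi(0)=1$. Take
$$f(v)=\chi\Big(\frac{v-x'}h\Big)\prod_{z\in Z'}\Big(\frac{\langle v-z,e_z\rangle}h\Big)^p.$$
All the conditioned derivatives of $f$ vanish, and $f(x')=\prod_{z\in Z'}(|z-x'|/h)^p$.

On the support of $f$, each affine factor is bounded by $2$ and has gradient of norm $1/h$. Leibniz's rule and (20) give
$$\|f\|\le C\Lambda^2h^{-s}(1+pM)^\sigma2^{pM}\le C\Lambda^2h^{-s}c_1^{-pM},\qquad c_1=(2e^\sigma)^{-1}.$$
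The ratio $|f(x')|/\|f\|$ is at least the stated bound. ∎

### A.2. Proof of Proposition 3

In this proof, constants do not depend on $R$. Suppose $R\varepsilon<|\Phi(w)|<1$. Put $v=-D\Phi(w)^+\Phi(w)/|\Phi(w)|$ and $\lambda=\varepsilon/(2L)$. Then $|\lambda v|\le\varepsilon/2$, and
$$|\Phi(w+\lambda v)|\le|\Phi(w)|-\lambda+C\varepsilon^2.$$
So $B(w,\varepsilon)$ contains a ball $A_w$ of radius $c\varepsilon$ on which $|\Phi|\le|\Phi(w)|-c\varepsilon$. For $w'\in A_w$ we get $\pi_\varepsilon(w)\le L^2e^{-cR}\pi_\varepsilon(w')$. For large $R$, move 0 therefore always accepts such a proposal. Now
$$f(w)^2\le\frac2{|A_w|}\int_{A_w}\big[(f(w)-f(w'))^2+f(w')^2\big]\,dw'.$$
Multiply by $\pi_\varepsilon(w)$ and integrate over $w\notin K$. Each $w'$ is used only by points $w\in B(w',\varepsilon)$, so
$$\int_{K^c}f^2\,d\pi_\varepsilon\le C\,\mathcal E(f)+Ce^{-cR}\int f^2\,d\pi_\varepsilon.$$
Choose $R$ with $Ce^{-cR}\le1/2$ and rearrange. ∎

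### A.3. Proof of Proposition 4

By (G2), the set $A=\Theta_z([-t,t]^d\times\overline B(0,R\varepsilon))$ contains $K\cap B(z,t)$. For large $C_0$, it lies in $K\cap B(z,C_0t)$.

Split $[-t,t]^d$ into equal cubes of side $\asymp r$. This splits $A$ into cells of $\nu$-measure $\asymp r^d$. Since $r\ge C_0\varepsilon$, we can arrange that the union of any two adjacent cells has diameter at most $r$. Let $f_I$ be the average of $f$ on the cell $I$. By Jensen's inequality,
$$\sum_I\int_I(f-f_I)^2\,d\nu+r^d\sum_{I\sim I'}(f_I-f_{I'})^2\le CD_r(A).$$
The discrete Poincaré inequality on a box of side $\asymp t/r$ gives
$$\inf_b\sum_I(f_I-b)^2\le C(t/r)^2\sum_{I\sim I'}(f_I-f_{I'})^2.$$
These two bounds prove the first claim.

For the second, take $t=c$ and a $t/4$-net of $\mathcal M$ of bounded size. The balls of radius $t$ about its points cover $K$. Since $\mathcal M$ is connected, any two of these balls are joined by a chain in which consecutive centres are within $t/2$. Consecutive balls then overlap in a set whose $\nu$-measure is bounded below. So the squared difference of their averages is at most $C$ times the sum of their values of $V$. Summing the first claim over the net completes the proof. ∎

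### A.4. Proof of Proposition 5

Let $\Phi'$ be either $\widehat\Phi$ or $\widehat\Phi_w$. For $z\in\mathcal M$, put
$$e(x)=\Phi'(\Theta_z(x,0))=(\Phi'-\Phi)(\Theta_z(x,0)).$$
By (G2), the $C^s$ norm of $e$ is bounded. We claim that, on the inner half of the chart,
$$|\partial^\alpha e|\le CH^{s-|\alpha|},\qquad|\alpha|\le s. \tag{21}$$

Let $x_i$ be the coordinates of those $z_i$ that lie in the chart. By (S2), they are $2H$-dense away from the boundary of the chart. Since $\Phi'$ fits the sites, $|e(x_i)|\le C\Lambda\varepsilon\le CH^s$.

Fix $x$ in the inner half. Let $A$ be the cube of side $MH$ centred at $x$, where $M\ge1$. Let $S$ be the Taylor polynomial of $e$ at $x$ of degree $s-1$. By scaling and the equivalence of norms on polynomials, $|\nabla S|\le C(MH)^{-1}\sup_A|S|$ within distance $2H$ of $A$, with $C$ independent of $M$. Therefore
$$\sup_A|S|\le\max_{i:\ \operatorname{dist}(x_i,A)\le2H}|S(x_i)|+\frac CM\sup_A|S|.$$
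Fix $M$ with $C/M\le1/2$. Near $A$ we have $|e-S|\le CH^s$, so $\sup_A|S|\le CH^s$. The equivalence of norms now gives (21) for $|\alpha|<s$. The case $|\alpha|=s$ is the $C^s$ bound.

Every point of $K$ is within $C\varepsilon$ of $\mathcal M$. So (21) with $\alpha=0$ gives (a).

Now centre the chart at $z_i$. The derivatives of $\Phi'-\Phi$ of order less than $q$ are at most $C\Lambda\varepsilon$ at $w_i$. They are Lipschitz, so the same holds at $z_i$. By the chain rule, it also holds for the derivatives of $e$ at $0$. Taylor's formula, with (21) at order $q$, gives
$$|\partial^\alpha e(x)|\le C\big(\Lambda\varepsilon+H^{s-q}\,t^{q-|\alpha|}\big),\qquad|x|\le C_0t,\quad|\alpha|\le q. \tag{22}$$
Since $H^{s-q}t_0^q=\varepsilon$, taking $\alpha=0$ and $t=t_0$ gives (b).

For (c), take $\Phi'=\widehat\Phi_w$, and let $x,x'$ be the tangential coordinates of $w,w'$. Then $|x|,|x'|\le C_0t$ and $|x-x'|\le r(t)$. Since $\Phi'$ fits $w$ to order $p$, the argument just given shows that the derivatives of $e$ of order less than $p$ at $x$ are at most $C\Lambda\varepsilon$. Taylor's formula, (22) at order $p$, and (12) give
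$$|\widehat\Phi_w(w')|\le|e(x')|+C\varepsilon\le C\big(\Lambda\varepsilon+H^{s-q}t^{q-p}r(t)^p\big)\le C\Lambda\varepsilon.\qquad∎$$

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47 (2019), 177–204.

[2] J. Achddou, J. Lam-Weil, A. Carpentier and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. *Algorithmic Learning Theory*, PMLR 98 (2019).

[3] I. Andricioaei, J. E. Straub and A. F. Voter. Smart darting Monte Carlo. *J. Chem. Phys.* 114 (2001), 6994–7000.

[4] K. X. Au, M. M. Graham and A. H. Thiery. Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *J. R. Stat. Soc. Ser. B* 85 (2023), 757–782.

[5] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* 13 (2008), 60–66.

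[6] A. Beskos, G. Roberts, A. Thiery and N. Pillai. Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28 (2018), 2966–3001. arXiv:1510.02577.

[7] Y. Chen. New affine invariant ensemble samplers and their dimensional scaling. arXiv:2505.02987 (2025).

[8] J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14 (2005), 795–810.

[9] M. Gabrié, G. M. Rotskoff and E. Vanden-Eijnden. Adaptive Monte Carlo augmented with normalizing flows. *Proc. Natl. Acad. Sci. USA* 119 (2022).

[10] M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *J. R. Stat. Soc. Ser. B* 73 (2011), 123–214.

[11] J. Goodman and J. Weare. Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.* 5 (2010), 65–80.

[12] H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli* 7 (2001), 223–242.

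[13] D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237 (2023).

[14] M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582 (2018).

[15] M. Lindsey, J. Weare and A. Zhang. Ensemble Markov chain Monte Carlo with teleporting walkers. *SIAM/ASA J. Uncertain. Quantif.* 10 (2022), 860–885.

[16] F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74 (2005), 743–763.

[17] M. D. Parno and Y. M. Marzouk. Transport map accelerated Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.* 6 (2018), 645–682.

[18] J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18 (1975), 27–59.

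[19] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997), 110–120.

[20] D. Rudolf and B. Sprungk. Robust random walk-like Metropolis–Hastings algorithms for concentrating posteriors. arXiv:2202.12127 (2022).

[21] D. Sejdinovic, H. Strathmann, M. Lomeli Garcia, C. Andrieu and A. Gretton. Kernel adaptive Metropolis–Hastings. *International Conference on Machine Learning* (2014).

[22] C. J. F. ter Braak. A Markov chain Monte Carlo version of the genetic algorithm Differential Evolution. *Stat. Comput.* 16 (2006), 239–249.

[23] E. Zappa, M. Holmes-Cerfon and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.* 71 (2018), 2609–2647.
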